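# The Size of Exact Linear Formulations under Row and Column Dependent Uncertainty

Claude

*Autonomous unpublished manuscript*

Friedman and Reklaitis showed that a linear program with interval uncertainty in its matrix remains a linear program when the variations obey one equation per row, or one per column. This paper bounds the number of inequalities needed in an exact formulation with auxiliary variables, including the case in which both kinds of dependence act together. For symmetric intervals and homogeneous equations, q equations linking the rows alter the worst case of at most q rows. A model with M rows, N variables and K uncertain coefficients therefore needs at most M + N + 2(q + 1)K inequalities, against M + N + 2MK by direct dualization. Under row dependence alone, the worst-case size is Θ(MN) when M = O(N). With one equation per row and per column, the size can be Ω(K^{3/2}). If a row may carry several equations, the bound O(qK) is optimal up to a factor K^{o(1)} for 1 ≤ q ≤ K.

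## SCOPE

The coefficients of a planning model seldom vary independently. Compositions must add to a fixed total, and yields must respect a material balance. Friedman and Reklaitis (1975) described such relations by equations on the rows or columns of the perturbation matrix. They reduced their planning problem to optimization over the *permanently feasible set*, the set of policies which are feasible under every admissible perturbation.

For independent or column dependent variations, they described this set by M + N inequalities. For row dependent variations, they proved that it is polyhedral and gave a finite cutting plane algorithm. Simultaneous row and column dependence was mentioned but not analyzed. Later work on robust optimization supplied polynomial-size formulations for all of these cases by duality.

Two questions remain. The first is whether the row dependent case also has a formulation of size O(M + N), once auxiliary variables are allowed. The second is how much must be paid when both kinds of dependence are present.

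## CONCLUSIONS AND SIGNIFICANCE

Throughout, the intervals are symmetric about the nominal values and the dependence equations are homogeneous. The *original model* is the one with at most one equation in each row and at most one in each column.

1. Any q equations linking the rows change the set of possible perturbations of at most q rows. This gives an exact formulation with at most M + N + 2(q + 1)K inequalities. One with 2q in place of q can be constructed in polynomial time (Propositions 1, 2 and 6). For a dense original model with M > N, the size falls from O(M²N) to O(MN²).

2. Under row dependence alone, every model in an explicit class with arbitrary sparsity pattern needs at least K − M inequalities. Duality gives 2K + M + N. The worst-case size is thus Θ(MN) for M = O(N), and second-order cone constraints do not lower this order (Proposition 3). The first question has a negative answer.

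3. In the original model, simultaneous dependence can require Ω(K^{3/2}) inequalities with M + N = O(K). It is therefore strictly more expensive than either kind of dependence alone (Proposition 4).

4. If a row may carry several equations, the bound in item 1 is optimal up to a factor K^{o(1)} for all 1 ≤ q ≤ K (Proposition 5).

The lower bounds concern exact formulations which are valid for all cost vectors. They are not bounds on running time. The worst-case order is not determined here for row dependence with M much larger than N. For simultaneous dependence in the original model with M + N = O(K), it is only located between K^{3/2} and K².

---

Earlier work bears on these questions from two sides:

i) formulations of robust linear programs
ii) lower bounds for extended formulations

On the first side, Soyster (1973) treated column-wise uncertainty sets. Ben-Tal and Nemirovski (1999) showed that each constraint depends only on the projection of the uncertainty set onto its own row, and dualized the resulting maximization. Bertsimas and Sim (2004) applied the same device to budgeted sets. In the present setting, dualization costs 2K additional inequalities when the rows are unlinked. When they are linked it costs 2MK, because each row receives a dual copy of the whole uncertainty set. Smaller formulations are known for special sets (Goldberg et al., 2025). The closest study of linked rows is that of Bertsimas et al. (2023), who bound the effect of the linkage on the optimal value. Its effect on the number of altered rows is the subject of Proposition 1.

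On the second side, Yannakakis (1991) related formulation size to nonnegative rank. The fooling set method used in Proposition 3 is standard (Fiorini et al., 2013), and Friesen et al. (2015) constructed fooling sets of size quadratic in the rank. The contribution here is a fooling set of that order inside the row dependent model. Its use against cone constraints follows the face-chain arguments of Saunderson (2020). Propositions 4 and 5 take hard polytopes and matrices from Fiorini et al. (2012) and Kwan et al. (2022), and show how one copy of the uncertain data forces many copies of them in any formulation.

## THE MODEL AND ITS FORMULATIONS

Row i has nominal coefficients $a_i\in\mathbb R^N$ and a perturbation $t_i$ in

$$P_i=\{t:\ |t_j|\le\alpha_{ij}\ \ (j=1,\dots,N),\quad H_it=0\}.\tag{1}$$

The equations $H_it=0$ are the *row equations*. The rows are linked by q *coupling equations*

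$$\sum_{i=1}^M G_it_i=0,\tag{2}$$

where each $G_i$ is a $q\times N$ matrix. A *column equation* is a coupling equation of the form $\sum_i\eta_{ij}t_{ij}=0$ for a single j. In the original model, each $H_i$ has at most one row and (2) consists of column equations for distinct columns, so that $q\le N$.

Let $K_i$ be the number of positive $\alpha_{ij}$ in row i, and let $K=\sum_iK_i$. Independent variations of the right-hand sides are absorbed by taking each $b_i$ at its least value.

A perturbation $(t_1,\dots,t_M)$ is *admissible* if it satisfies (1) and (2). Let $P_i^*\subset P_i$ be the set of ith rows of admissible perturbations. The permanently feasible set is

$$F^*=\{y\ge0:\ a_i\cdot y+h_i(y)\le b_i,\ \ i=1,\dots,M\},\qquad h_i(y)=\max_{t\in P_i^*}t\cdot y.\tag{3}$$

A *linear formulation* of $F^*$ is a system of linear equations and inequalities in $(y,w)$ whose solution set projects onto $F^*$. Its *size* is the number of inequalities. The least size is denoted by $\operatorname{xc}(F^*)$.

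The problem with flexibility is

$$\begin{aligned}\text{Minimize}\quad&cx+c^+z^++c^-z^-\\ \text{Subject to}\quad&x\in F(0),\quad z^+,z^-\ge0,\quad x+z^+-z^-\in F^*,\end{aligned}\tag{4}$$

where $F(0)\supset F^*$ is the nominal feasible set. A formulation of $F^*$ gives one of (4) with M + 3N more inequalities. Conversely, $x+z^+-z^-$ maps the feasible set of (4) onto $F^*$. Every lower bound for $F^*$ therefore applies to (4).

## PERMANENTLY FEASIBLE SET

Call row i *dominant* if $P_i^*\ne P_i$. For any other row, the coupling equations can be ignored in (3). Define

$$Z_i=G_iP_i\subset\mathbb R^q,\qquad g_i(\pi)=\max_{z\in Z_i}\pi\cdot z.$$

Each $Z_i$ is a polytope symmetric about the origin, so each $g_i$ is a seminorm.

**Proposition 1.** Row i is dominant if and only if some $\pi\in\mathbb R^q$ satisfies

$$g_i(\pi)>\sum_{k\ne i}g_k(\pi).\tag{5}$$

At most q rows are dominant.

*Proof:* A vector $t\in P_i$ belongs to $P_i^*$ exactly when $-G_it\in\sum_{k\ne i}Z_k$. By symmetry, $P_i^*=P_i$ exactly when $Z_i\subset\sum_{k\neq i}Z_k$. Comparison of support functions gives the first assertion.

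Let $D_0$ be the set of dominant rows, and for each $i\in D_0$ choose $\pi_i$ satisfying (5). It suffices to show that these vectors are linearly independent. Suppose that $\sum_{l\in D_0}c_l\pi_l=0$ with $c\ne0$. Since $g_i$ is a seminorm,

$$|c_i|\,g_i(\pi_i)\le\sum_{l\in D_0,\ l\ne i}|c_l|\,g_i(\pi_l),\qquad i\in D_0.$$

Summing over i and using (5) gives

$$\sum_{i\in D_0}|c_i|g_i(\pi_i)\le\sum_{l\in D_0}|c_l|\sum_{i\ne l}g_i(\pi_l)<\sum_{l\in D_0}|c_l|g_l(\pi_l),$$

which is a contradiction. ∎

The last step is the classical diagonal dominance argument, applied to seminorms. The number q is attained when $q\le M$, the rows have no equations of their own, and each coupling equation fixes one uncertain coefficient in a different row.

Now let D be any set of rows containing $D_0$. For $i\in D$, put $I_i=\{1,\dots,M\}$ and introduce a vector $\pi^i\in\mathbb R^q$. For $i\notin D$, put $I_i=\{i\}$ and $\pi^i=0$. Write $y^{ik}=y$ if $k=i$, and $y^{ik}=0$ otherwise. Consider the following system in $y,\pi,\nu,p$:

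$$\begin{aligned}
&a_i\cdot y+\sum_{k\in I_i}\ \sum_{j:\,\alpha_{kj}>0}\alpha_{kj}\,p^{ik}_j\le b_i,&&i=1,\dots,M,\\
&-p^{ik}_j\le\big(y^{ik}-G_k^T\pi^i-H_k^T\nu^{ik}\big)_j\le p^{ik}_j,&&k\in I_i,\ \ \alpha_{kj}>0,\\
&y\ge0.
\end{aligned}\tag{6}$$

**Proposition 2.** System (6) is a linear formulation of $F^*$, of size

$$M+N+2K+2\sum_{i\in D}(K-K_i).$$

In particular, $\operatorname{xc}(F^*)\le M+N+2\big(1+\min\{q,M\}\big)K$.

*Proof:* The value $h_i(y)$ is the optimum of a feasible, bounded linear program. Dualizing its equations gives

$$h_i(y)=\min_{\pi,\nu}\ \sum_{k=1}^M\sum_j\alpha_{kj}\Big|\big(y^{ik}-G_k^T\pi-H_k^T\nu^k\big)_j\Big|.$$

If $i\notin D$, the maximum in (3) may instead be taken over $P_i$. The same formula then holds with $\pi=0$ and only the term $k=i$. System (6) expresses these minima, using two inequalities for each absolute value. The last assertion follows from Proposition 1 with $D=D_0$. ∎

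Taking D to be all rows recovers direct dualization, of size M + N + 2MK.

## LOWER BOUNDS ON SIZE

### Row-Dependent Perturbations

Consider N = n + 2M nonnegative variables. The variables $u_1,\dots,u_n$ are shared by all rows, while $v_i$ and $s_i$ occur only in row i. Row i is

$$\sum_{j=1}^n(a_{ij}+t_{ij})u_j+(a_{i0}+t_{i0})v_i-s_i\le b_i,\qquad|t_{ij}|\le\alpha_{ij},\qquad\sum_{j=0}^nt_{ij}=0.\tag{7}$$

There are no coupling equations. Call the model *balanced* if, for every i,

$$\alpha_{i0}>0,\qquad\alpha_{i0}\ge\sum_{j=1}^n\alpha_{ij},\qquad\sum_{j=0}^na_{ij}>0.$$

In such a model the coefficient of $v_i$ is found by difference, as for the balance of a composition, and $s_i$ measures the excess over $b_i$. The right-hand sides and the half-widths $\alpha_{ij}\ge0$, $j\ge1$, are otherwise arbitrary.

**Proposition 3.** Suppose that the set $F^*$ of a balanced model is the projection of a set defined by linear equations, r linear inequalities, and r′ second-order cone constraints of any dimensions. Then $r+3r'\ge K-M$. In particular,

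$$K-M\le\operatorname{xc}(F^*)\le2K+M+N.$$

*Proof:* The upper bound is Proposition 2 with q = 0. For the lower bound, let $E=\{(i,k):k\ge1,\ \alpha_{ik}>0\}$, so that $|E|=K-M$. The variations $t_{ij}$, $j\ge1$, can be chosen freely in their intervals. Hence

$$h_i=\sum_{j=1}^n\alpha_{ij}|u_j-v_i|.$$

To each $e=(i,k)\in E$ attach the valid inequality (7) in which $t_{ij}=\alpha_{ij}$ for $1\le j\le k$ and $t_{ij}=-\alpha_{ij}$ for $j>k$. At a point where the ith constraint of (3) holds with equality, its slack is

$$2\sum_{1\le j\le k}\alpha_{ij}(v_i-u_j)^++2\sum_{j>k}\alpha_{ij}(u_j-v_i)^+.\tag{8}$$

To each $f=(i',l)\in E$ attach the point $y^f$ given by

$$u_j=\begin{cases}\lambda+1&j<l\\ \lambda&j\ge l\end{cases}\qquad\qquad v_i=\begin{cases}\lambda+1&i=i'\\ \lambda&i\ne i',\end{cases}$$

with every $s_i$ chosen to give equality in (3). Define $y^0$ in the same way, with all $u_j$ and $v_i$ equal to λ. The nominal row sums are positive, so a sufficiently large λ makes all these points nonnegative. They then belong to $F^*$.

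Let $S(e,f)$ be the slack of inequality e at $y^f$. By (8), $S(e,0)=0$ and

$$S\big((i,k),(i',l)\big)=\begin{cases}2\sum_{l\le j\le k}\alpha_{ij}&i=i'\\[2pt] 2\sum_{k<j<l}\alpha_{ij}&i\ne i'.\end{cases}\tag{9}$$

Thus $S(e,e)>0$. Take distinct $e=(i,k)$ and $f=(i',l)$, named so that $k\le l$. If $i=i'$, then $k<l$ and $S(e,f)=0$. If $i\ne i'$, then $S(f,e)=0$. Consequently,

$$S(e,f)\,S(f,e)=0\qquad\text{for all distinct }e,f\in E.\tag{10}$$

Now write the constraints of the given formulation, other than its equations, as $L_m(\omega)\in\mathcal K_m$. Here $\omega=(y,w)$, $L_m$ is affine, and $\mathcal K_m$ is a half-line or a second-order cone. Choose a feasible lift $\omega^f$ of each $y^f$, $f\in E\cup\{0\}$.

For $e\in E$, let $T_e=\{f:S(e,f)=0\}$, which contains 0. Let $\bar\omega^e$ be the average of the $\omega^f$ with $f\in T_e$. For every θ > 0, the point

$$\bar\omega^e+\theta(\bar\omega^e-\omega^e)$$

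satisfies the equations and violates inequality e, so it is infeasible. Each constraint holds on an interval of values of θ containing 0, and there are finitely many constraints. Hence one constraint m(e) fails for every θ > 0.

Put $m=m(e)$ and $\bar x=L_m(\bar\omega^e)$. Then $\bar x$ lies on the boundary of $\mathcal K_m$, and $L_m(\omega^e)$ is not a nonnegative multiple of $\bar x$. The set $\Phi_e=\mathbb R_+\bar x$ is either {0} or an extreme ray, and in both cases is a face of $\mathcal K_m$. Since $\bar x$ is an average of points of $\mathcal K_m$,

$$L_m(\omega^e)\notin\Phi_e,\qquad L_m(\omega^f)\in\Phi_e\quad(f\in T_e).\tag{11}$$

For a half-line, $\Phi_e=\{0\}$. Relations (10) and (11) then show that at most one element of E is assigned to that constraint.

Suppose four elements are assigned to one second-order cone. By (10), each of their six pairs can be directed as $e\to f$ with $f\in T_e$. Some element has two outgoing arcs, so there are three elements with $e\to f$, $e\to f'$ and $f\to f'$. By (11), $L_m(\omega^f)$ and $L_m(\omega^{f'})$ are nonzero points of the ray $\Phi_e$. The second lies in $\Phi_f$, so the first does also. This contradicts (11). Hence at most three elements are assigned to each cone, and $|E|\le r+3r'$. ∎

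Given M and $N\ge4$, use $M'=\min\{M,\lfloor N/4\rfloor\}$ balanced rows with $n=N-2M'$ and all half-widths positive. Leave any remaining rows empty. The worst-case size under row dependence then lies between

$$\tfrac12N\min\{M,\lfloor N/4\rfloor\}\qquad\text{and}\qquad2MN+M+N.$$

It is therefore Θ(MN) when M = O(N).

### Simultaneous Row and Column Dependence

The nonnegative rank $\operatorname{rank}_+S$ is the least number of nonnegative rank-one matrices with sum S. Two facts from Yannakakis (1991) will be used. First, the least formulation size of a polygon equals the nonnegative rank of its edge-vertex slack matrix. Second, if S lists the slacks of any valid inequalities at any points of $F^*$, then

$$\operatorname{xc}(F^*)\ge\operatorname{rank}_+S-1.\tag{12}$$

Indeed, by Farkas' lemma each such slack is a nonnegative combination of the slacks of the formulation and the constant 1. Nonnegative rank is also additive over diagonal blocks, since a nonnegative rank-one summand can meet only one block.

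In both constructions below, $b=0$ and each row has its own excess variable $s_i$, with certain coefficient −1. All other nominal coefficients are zero. Constraint i of (3) is then $s_i\ge h_i$, and $h_i\ge0$.

**Proposition 4.** For every even $R\ge2$ and every $m\ge3$, there is an instance of the original model, with real data, such that

$$q=R+1,\qquad K\le3R+2m,\qquad M+N=O(R+m),\qquad\operatorname{xc}(F^*)\ge R\sqrt{m/8}-1.$$

For R = m, the size is $\Omega(K^{3/2})$.

*Proof:* Fiorini et al. (2012) proved that some m-gon has no linear formulation of size less than $\sqrt{2m}$. Place it in the $(\theta,\varphi)$ plane so that $0<\theta<\frac12$ on the polygon and no edge is vertical. Its slack matrix splits into rows for the lower edges and rows for the upper edges. After a reflection, if necessary, the lower part S has $\operatorname{rank}_+S\ge\sqrt{m/2}$.

Write the lower edge inequalities as $\varphi\ge\ell_e(\theta)$ and the vertices as $(\theta_f,\varphi_f)$. Then $S_{ef}=\varphi_f-\ell_e(\theta_f)$. By subtracting an affine function of θ from φ and rescaling, we may assume that

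$$\psi(\theta):=\max_e\ell_e(\theta)=\sum_k\kappa_k|\theta-\gamma_k|,\qquad\kappa_k>0,\quad\sum_k\kappa_k\le1,\quad0<\gamma_k<\tfrac12.$$

The sum has fewer than m terms. Each $\ell_e$ has the form $\sum_k\epsilon_{ek}\kappa_k(\theta-\gamma_k)$ with $\epsilon_{ek}=\pm1$.

Apart from the excess variables, the model has variables $y_0,\dots,y_R$ and $p_1,\dots,p_R$. Its rows are of two kinds.

- *Chain row* i, for $1\le i\le R$, has perturbations $x_i,x_i',r_i$ in the columns of $y_{i-1},y_i,p_i$. Its row equation is $x_i+x_i'+r_i=0$, and $|r_i|\le1$. The bounds on $x_i,x_i'$ are large enough never to be active in (13) below.
- There is one *core row* for each of the vectors $\xi_0=(R-1)(1,-2)$ and $\xi_k=\kappa_k(-\gamma_k,1)$. Its perturbations lie in the columns of $y_0,y_R$. Two bounds and one row equation confine them to the segment between $-\xi_k$ and $\xi_k$.

Let $(z,z')$ be the sum of the core perturbations. It ranges over the sum Z of these segments. The column equations are

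$$x_1=z,\qquad x_R'=z',\qquad x_i'+x_{i+1}=0\quad(1\le i<R).$$

The counts of q, K, M and N follow. Solving the equations shows that the admissible chain perturbations are exactly

$$x_i=z+\sum_{k<i}r_k,\qquad x_i'=z'+\sum_{k>i}r_k,\tag{13}$$

where $(z,z')\in Z$, $|r_k|\le1$ and $z+z'+\sum_kr_k=0$. For $0\le\theta\le\frac12$, it follows that

$$x_i+\theta x_i'\le\psi(\theta)+c_i(\theta),\qquad c_i(\theta)=(R-1)(1-2\theta)+(i-1)+(R-i)\theta.\tag{14}$$

For each i and e, choose

$$(z,z')=\xi_0+\sum_{k\ge1}\epsilon_{ek}\xi_k,\qquad r_k=1\ \ (k\ne i),\qquad r_i=-\sum_{k\ge1}\epsilon_{ek}\kappa_k(1-\gamma_k).$$

This perturbation is admissible, and it gives $x_i+\theta x_i'=\ell_e(\theta)+c_i(\theta)$ for all θ. Let $(i,e)$ denote the resulting valid inequality in row i.

For even i and each vertex f, define a point by

$$y_{i-1}=1,\qquad y_i=\theta_f,\qquad s_i=\varphi_f+c_i(\theta_f).$$

Set all other y and p variables to zero, and give every other excess variable its least feasible value. By (14) and $\varphi_f\ge\psi(\theta_f)$, the point lies in $F^*$.

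The slack of $(i,e)$ at this point is $S_{ef}$. All variables of every other even chain row vanish, so the inequalities of those rows have slack zero. The even rows thus give a block diagonal slack matrix with R/2 copies of S. Now apply (12). ∎

**Proposition 5.** Let ε > 0, let K be sufficiently large in terms of ε, and let $1\le q\le K$. If a row may carry several row equations, there is a model with at most K uncertain coefficients, at most q coupling equations and $M+N=O(K)$, for which

$$\operatorname{xc}(F^*)\ge qK^{1-\varepsilon}.$$

Its coupling equations are column equations for distinct columns.

*Proof:* Put $m=\lfloor K/2\rfloor$. By Kwan et al. (2022, Theorem 3.1), there is a nonnegative $m\times m$ matrix S with $\operatorname{rank}_+S/\operatorname{rank}S=m^{1-o(1)}$. Thus $\operatorname{rank}S=m^{o(1)}$ and $\operatorname{rank}_+S=m^{1-o(1)}$.

Scale S so that its entries are at most $\frac12$, and put $B_{ef}=1-S_{ef}$. The rank d of B is $m^{o(1)}$. If $q<4d$, a balanced model with M = 1 and n = K − 1 proves the assertion by Proposition 3. Assume therefore that $q\ge4d$, and put $R=\lfloor q/(4d)\rfloor\ge q/(8d)$.

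Choose d independent rows of B, and let $\zeta_f\in\mathbb R^d$ be the restriction of column f to these rows. The $\zeta_f$ are nonnegative and span $\mathbb R^d$. There are vectors $\chi_e$ with $B_{ef}=\chi_e\cdot\zeta_f$. The set

$$Q=\{x\in\mathbb R^d:\ |\zeta_f\cdot x|\le1\ \text{for all }f\}$$

is bounded and contains every $\chi_e$. Choose Λ with $Q\subset[-\Lambda,\Lambda]^d$.

Row i, for $1\le i\le R$, has its own block $y_i$ of d variables, with perturbation $t_i\in[-\Lambda,\Lambda]^d$. One further row, numbered 0, has perturbations $t_{0i}\in[-\Lambda,\Lambda]^d$ in the columns of each block. It also has perturbations $\sigma_f\in[-1,1]$ in m additional columns. Its row equations are

$$t_{01}=\dots=t_{0R},\qquad\sigma_f=\zeta_f\cdot t_{01}\quad(f=1,\dots,m).$$

The column equations are $t_i=t_{0i}$. There are $Rd\le q$ of them, and there are $2Rd+m\le K$ uncertain coefficients.

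For each $i\ge1$, the admissible values of $t_i$ form Q. Hence $\chi_e\cdot y_i\le s_i$ is valid. The point with $y_i=\zeta_f$, $s_i=1$, $s_0$ sufficiently large and all other variables zero belongs to $F^*$. These inequalities and points give a block diagonal slack matrix with R copies of S. By (12),

$$\operatorname{xc}(F^*)\ge\frac{q}{8d}\,m^{1-o(1)}-1\ge qK^{1-\varepsilon}$$

for large K, uniformly in q. ∎

## SOLUTION PROCEDURES

System (6) does not require the dominant rows to be identified exactly. Any small set containing them will do. The procedure below finds one by the basis method used to bound sums of sensitivities (compare Langberg and Schulman, 2010).

It relies on the following result of Awerbuch and Kleinberg (2008). Let Z be a compact set spanning $\mathbb R^q$, and let τ > 1. With $O(q+q^2\log_\tau q)$ linear optimizations over Z and polynomially many further operations, one can find a basis $v_1,\dots,v_q\in Z$ in which every point of Z has coordinates in $[-\tau,\tau]$.

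### Row Selection Algorithm

I. Discard coupling equations until those remaining are linearly independent on the span of $P_1\times\dots\times P_M$, without changing the admissible set. If none remain, set $D=\emptyset$ and go to (IV). Otherwise let q be their number, so that $Z=\sum_iZ_i$ spans $\mathbb R^q$.

II. Find a basis $v_1,\dots,v_q$ as above, with $\tau=1+1/(2q)$. Let $\pi_1,\dots,\pi_q$ be the dual basis.

III. Compute $w_i=\sum_lg_i(\pi_l)$, and set $D=\{i:w_i>\frac12\}$.

IV. Solve (4), with $F^*$ represented by (6).

**Proposition 6.** The set D contains every dominant row and has at most 2q members. Finding it takes $O(q^3\log 2q)$ linear optimizations over each $P_i$, and polynomial time for rational data. The resulting formulation of $F^*$ has size at most $M+N+2(2q+1)K$.

*Proof:* Let $g=\sum_ig_i$, the support function of Z. The coordinates of $z\in Z$ are the numbers $\pi_l\cdot z$, so $g(\pi_l)\le\tau$. Hence

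$$\sum_iw_i\le\tau q=q+\tfrac12,$$

and $|D|\le2q$.

Every π equals $\sum_l(\pi\cdot v_l)\pi_l$, and $|\pi\cdot v_l|\le g(\pi)$ by the symmetry of Z. It follows that $g_i(\pi)\le w_i\,g(\pi)$. If row i is dominant, (5) gives a π with $g_i(\pi)>g(\pi)/2$. Therefore $w_i>\frac12$.

A linear optimization over Z separates into one over each $P_i$, and $\log_\tau q=O(q\log 2q)$. For rational data, the optimizers may be taken to be vertices, which have polynomial encoding length. The size bound follows from Proposition 2. ∎

In the original model, each optimization over $P_i$ is a continuous knapsack problem. The knapsack cut generator of Friedman and Reklaitis also remains exact for every row outside D, even though column equations are present.

## EXAMPLE

The refinery example of Friedman and Reklaitis has four uncertain product rows, five column equations with unit weights, and no row equations. Condition (5) then says that some half-width in row i exceeds the sum of the other half-widths in its column.

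For the gasoline row, this happens in four columns:

| Column | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| Gasoline half-width | 0.07 | 0.07 | 0.03 | 0.05 | 0.05 |
| Sum of the other half-widths | 0.025 | 0.03 | 0.06 | 0.045 | 0.04 |

It happens for no other row. Gasoline is thus the only dominant row, in agreement with their table of corrected half-widths.

To see the effect on size, take an original model with M = 1,000 and N = 20. Let every coefficient be uncertain, with an equation in every row and every column. Then K = 20,000 and q = 20.

| Formulation | Inequalities |
|---|---|
| Direct dualization | 40,001,020 |
| System (6), with D from the algorithm | at most 1,639,420 |
| System (6), with $D=D_0$ | at most 840,220 |

All three describe the same set $F^*$.

## NOTATION

- $a_i,\ b_i$ = nominal coefficients and right-hand side of row i
- $D_0,\ D$ = set of dominant rows, and a set containing it
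- $F^*$ = permanently feasible set
- $G_i,\ H_i$ = coefficients of row i in the coupling equations and in its row equations
- $g_i,\ h_i$ = support functions of $Z_i$ and $P_i^*$
- $K,\ K_i$ = numbers of uncertain coefficients in the model and in row i
- $M,\ N$ = numbers of rows and variables
- $P_i,\ P_i^*$ = perturbations of row i before and after coupling
- $q$ = number of coupling equations
- $\operatorname{xc}$ = least size of a linear formulation
- $Z_i$ = $G_iP_i$
- $\alpha_{ij}$ = half-width of the interval for coefficient (i, j)
- $(\,\cdot\,)^+$ = positive part

## LITERATURE CITED

Awerbuch, B., and R. Kleinberg, "Online Linear Optimization and Adaptive Routing," *J. Comput. System Sci.*, **74**, 97 (2008).

Ben-Tal, A., and A. Nemirovski, "Robust Solutions of Uncertain Linear Programs," *Oper. Res. Lett.*, **25**, 1 (1999).

Bertsimas, D., L. Na, B. Stellato, and I. Wang, "The Benefit of Uncertainty Coupling in Robust and Adaptive Robust Optimization," arXiv:2302.10369 (2023).

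Bertsimas, D., and M. Sim, "The Price of Robustness," *Oper. Res.*, **52**, 35 (2004).

Fiorini, S., V. Kaibel, K. Pashkovich, and D. O. Theis, "Combinatorial Bounds on Nonnegative Rank and Extended Formulations," *Discrete Math.*, **313**, 67 (2013).

Fiorini, S., T. Rothvoß, and H. R. Tiwary, "Extended Formulations for Polygons," *Discrete Comput. Geom.*, **48**, 658 (2012).

Friedman, Y., and G. V. Reklaitis, "Flexible Solutions to Linear Programs under Uncertainty: Inequality Constraints," *AIChE J.*, **21**, 77 (1975).

Friesen, M., A. Hamed, T. Lee, and D. O. Theis, "Fooling-Sets and Rank," *European J. Combin.*, **48**, 143 (2015).

Goldberg, N., M. Poss, and S. Shtern, "Smooth Uncertainty Sets: Dependence of Uncertain Parameters via a Simple Polyhedral Set," arXiv:2510.08843 (2025).

Kwan, M., L. Sauermann, and Y. Zhao, "Extension Complexity of Low-Dimensional Polytopes," *Trans. Amer. Math. Soc.*, **375**, 4209 (2022); arXiv:2006.08836.

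Langberg, M., and L. J. Schulman, "Universal ε-Approximators for Integrals," *Proc. 21st ACM-SIAM Symp. Discrete Algorithms*, 598 (2010).

Saunderson, J., "Limitations on the Expressive Power of Convex Cones without Long Chains of Faces," *SIAM J. Optim.*, **30**, 1033 (2020).

Soyster, A. L., "Convex Programming with Set-Inclusive Constraints and Applications to Inexact Linear Programming," *Oper. Res.*, **21**, 1154 (1973).

Yannakakis, M., "Expressing Combinatorial Optimization Problems by Linear Programs," *J. Comput. System Sci.*, **43**, 441 (1991).
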